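# A convex envelope proof of the linear description of the economic lot-sizing problem

Claude

*Autonomous unpublished manuscript*

**Abstract:** Barany, Van Roy and Wolsey showed that the $(S,m)$-inequalities, together with the trivial constraints, describe the convex hull of the solutions of the economic lot-sizing problem (one item, positive demands, no capacities, no backlogging). We give a short proof. Replacing the dynamic programming costs by their lower convex envelope preserves the dynamic programming inequalities, and the $(S,m)$-inequalities are what is needed to add these up with fractional weights. It follows that, for costs of arbitrary sign, the linear program has an optimal solution that is a production plan with the zero-inventory property.

## 1. Introduction

A single product has a known positive demand in each of $n$ periods. Demand must be met on time, from current production or from stock, and any amount can be produced in any period. Production requires a set-up with a fixed cost, and there are linear costs for producing and for holding stock. The *economic lot-sizing problem* asks for a cheapest production plan.

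Wagner and Whitin (1958) solved the problem by dynamic programming. Barany et al. (1984) proved that the $(S,m)$-inequalities give a complete linear description of the convex hull of its solutions. Exact formulations with additional variables are due to Krarup and Bilde (1977) and Eppen and Martin (1987).

Several proofs of completeness are known. Van Hoesel et al. (1991) run a greedy algorithm on the dual linear program, recover a plan from the history of that algorithm, and verify complementary slackness. The shortest earlier proof known to us uses the optimal-face technique of Lovász (1979); see Pochet and Wolsey (1995). In outline, it normalizes the objective and distinguishes cases according to the signs of the coefficients. In the main case it selects one $(S,m)$-inequality and shows by exchange arguments that every optimal plan satisfies it with equality. A characterization of facets then gives the result.

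The proof below compares the cost of an arbitrary fractional solution directly with the cost of one plan, in a single chain of inequalities. It needs no duality, facets, exchange arguments or additional formulation. It rests on two lemmas, each of which is checked by substitution.

Two ingredients are borrowed. The lower convex envelope of the dynamic programming costs is the device of Wagelmans et al. (1992), the work closest to ours in method. They use it to obtain an $O(n\log n)$ algorithm, which they relate to the dual of the plant location formulation. Verifying an inequality for convex functions by testing it on affine functions and on the functions $\max\{a-z,0\}$ is the classical majorization argument of Hardy et al. (1929). Our contribution is to recognize the $(S,m)$-inequalities as exactly these tests, and to apply the resulting inequality to the envelope. We have not seen this argument elsewhere.

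Section 2 states the linear description. In Section 3 we construct a plan and a convex function, and in Section 4 we use the function to show that the plan solves the linear program. Section 5 contains a by-product that is not needed for the proof.

## 2. The linear description

Let $d_i>0$ be the demand in period $i$. Write $d_{im}=d_i+\dots+d_m$, $D_m=d_{1m}$, $D_0=0$ and $z^+=\max\{z,0\}$. Let $x_i$ be the amount produced in period $i$, and let $y_i$ indicate a set-up. The set $X$ of *plans* consists of all $(x,y)$ with $x\geqslant0$ and $y\in\{0,1\}^n$ such that

$$\sum_{i=1}^m x_i\geqslant D_m\quad(1\leqslant m<n),\qquad \sum_{i=1}^n x_i=D_n,\qquad x_i>0\Rightarrow y_i=1\quad(1\leqslant i\leqslant n).$$

The stock at the end of period $m$ is $\sum_{i\leqslant m}x_i-D_m$, so holding costs can be absorbed in the production costs. Up to a constant, a plan then costs $\sum_i(c_ix_i+f_iy_i)$, where $c_i$ and $f_i$ are arbitrary real numbers.

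A plan has the *zero-inventory property* if no stock enters any period $i$ with $x_i>0$. Such a plan splits the horizon into intervals $\{i,\dots,m\}$, each supplied by one lot $x_i=d_{im}$. There are finitely many such plans.

The linear program to be studied is

$$\text{(P)}\qquad\text{minimize}\quad\sum_{i=1}^n(c_ix_i+f_iy_i)$$

subject to

$$\sum_{i=1}^n x_i\leqslant D_n,\tag{2.1}$$

$$\sum_{i\in S}x_i+\sum_{i\in\{1,\dots,m\}\setminus S}d_{im}y_i\geqslant D_m,\qquad m=1,\dots,n,\quad S\subseteq\{1,\dots,m\},\tag{2.2}$$

$$x_i\geqslant0,\quad 0\leqslant y_i\leqslant1,\qquad i=1,\dots,n.\tag{2.3}$$

The constraints (2.2) are the $(S,m)$-inequalities. We denote the feasible region by $P$.

Every plan belongs to $P$. Only (2.2) needs checking. Let $k$ be the first period of $\{1,\dots,m\}\setminus S$ with $y_k=1$. All production before $k$ takes place in $S$, so the left-hand side is at least $D_{k-1}+d_{km}=D_m$. If there is no such $k$, all production up to period $m$ takes place in $S$, and (2.2) again holds.

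Now let $(x,y)$ be any point of $P$. Taking $m=n$ and $S=\{1,\dots,n\}$ shows that (2.1) holds with equality. Deleting $i$ from this $S$ then gives $x_i\leqslant d_{in}y_i$. We can therefore write

$$x_i=q_iy_i,\qquad 0\leqslant q_i\leqslant d_{in},\tag{2.4}$$

with $q_i=0$ if $y_i=0$. One may think of $q_i$ as the lot size per set-up in period $i$.

## 3. Construction of a plan and a convex function

We first assume that all $f_i\geqslant0$. This assumption is removed in Section 4. Define $G_n=0$ and, for $i=n,\dots,1$,

$$G_{i-1}=\min_{i\leqslant m\leqslant n}\{f_i+c_id_{im}+G_m\}.\tag{3.1}$$

Start with $i=1$. Take an $m$ attaining the minimum, set $y_i=1$ and $x_i=d_{im}$, and continue with $i=m+1$ until the horizon is covered. Set all other variables to zero. This gives a zero-inventory plan of cost $G_0$.

Let $H:[0,D_n]\to\mathbb R$ be the function whose graph is the lower boundary of the convex hull of the points

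$$(D_0,G_0),\ (D_1,G_1),\ \dots,\ (D_n,G_n).$$

Then $H$ is convex and piecewise linear, and $H(D_m)\leqslant G_m$ for all $m$. Every corner of its graph, the two end points included, is one of the given points. In particular $H(0)=G_0$ and $H(D_n)=0$.

The next lemma says that no lot costs less than the decrease of $H$ over the demand it covers.

**Lemma 3.1.** *If $f_i\geqslant0$ and $0\leqslant q\leqslant d_{in}$, then*

$$H(D_{i-1})-H(D_{i-1}+q)\leqslant f_i+c_iq.$$

**Proof.** Both sides are affine in $q$ as long as $D_{i-1}+q$ does not pass a corner. It therefore suffices to check $q=0$ and the values $q=d_{im}$ for which $m\geqslant i$ and $(D_m,G_m)$ is a corner. For $q=0$ the claim is $f_i\geqslant0$. In the other case, by (3.1),

$$H(D_{i-1})-H(D_m)\leqslant G_{i-1}-G_m\leqslant f_i+c_id_{im}.\qquad\square$$

## 4. Optimality of the plan for the linear program

The lots of a zero-inventory plan cover $[0,D_n]$ without overlap, so the decreases of $H$ over these lots add up to $H(0)-H(D_n)$. For a fractional solution, convexity gives an inequality in the direction we need.

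**Lemma 4.1.** *Let $(x,y)\in P$ and let $q_1,\dots,q_n$ be as in (2.4). If $K$ is convex on $[0,D_n]$ and affine on each interval $[D_{m-1},D_m]$, then*

$$K(0)-K(D_n)\leqslant\sum_{i=1}^n y_i\,\bigl[K(D_{i-1})-K(D_{i-1}+q_i)\bigr].\tag{4.1}$$

**Proof.** The function $K$ is an affine function plus $\sum_{m=1}^{n-1}\alpha_m(D_m-z)^+$, where $\alpha_m\geqslant0$ is the increase of the slope of $K$ at $D_m$. Both sides of (4.1) are linear in $K$, so we may treat the summands separately.

For affine $K$, (4.1) holds with equality, because $\sum_i q_iy_i=\sum_i x_i=D_n$.

For $K(z)=(D_m-z)^+$, the bracket is $0$ if $i>m$, and is $d_{im}-(d_{im}-q_i)^+=\min\{q_i,d_{im}\}$ if $i\leqslant m$. So (4.1) reads

$$D_m\leqslant\sum_{i=1}^m\min\{x_i,\ d_{im}y_i\}.$$

This is (2.2) for $S=\{i\leqslant m\mid x_i\leqslant d_{im}y_i\}$. $\square$

**Theorem 4.1.** *For all $c,f\in\mathbb R^n$, the linear program* (P) *has an optimal solution that is a plan with the zero-inventory property.*

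**Proof.** Suppose first that $f\geqslant0$. For every $(x,y)\in P$, Lemma 4.1 with $K=H$ and Lemma 3.1 give

$$G_0=H(0)-H(D_n)\leqslant\sum_{i=1}^n y_i\bigl[H(D_{i-1})-H(D_{i-1}+q_i)\bigr]\leqslant\sum_{i=1}^n y_i(f_i+c_iq_i)=\sum_{i=1}^n(c_ix_i+f_iy_i).$$

The plan of Section 3 lies in $P$ and costs $G_0$, so it is optimal.

For general $f$, take that plan for the set-up costs $f_i^+$, and put $y_i=1$ whenever $f_i<0$. The result is still a zero-inventory plan, and it still minimizes $\sum_i(c_ix_i+f_i^+y_i)$ over $P$. Since $y\leqslant1$ on $P$, it also minimizes $\sum_{i:f_i<0}f_iy_i$. Hence it minimizes the sum of these two functions, which is the objective of (P). $\square$

**Corollary.** *$P$ is the convex hull of $X$.*

**Proof.** Let $Z$ be the finite set of zero-inventory plans. By Section 2, $\operatorname{conv}Z\subseteq\operatorname{conv}X\subseteq P$. A point of $P$ outside the polytope $\operatorname{conv}Z$ could be strictly separated from it by a linear function. Minimizing that function over $P$ would contradict Theorem 4.1. $\square$

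## 5. Concluding remarks

The proof is now complete, and it shows where the $(S,m)$-inequalities come from. The polygon through all the points $(D_m,G_m)$ already satisfies Lemma 3.1, but it need not be convex. Passing to the envelope gains convexity without changing the end values. The $(S,m)$-inequalities then correspond to the functions $(D_m-z)^+$ from which the envelope is built.

Van Hoesel et al. (1991) also compute an optimal solution of the dual of (P) in $O(n^2)$ time. Such a solution can be read off from $H$. The dual maximizes $D_n\mu+\sum_i\lambda_i+\sum_{m,S}D_m\,w(m,S)$ over $\mu\leqslant0$, $\lambda\leqslant0$, $w\geqslant0$, subject to

$$\mu+\sum_{m,S:\ i\in S}w(m,S)\leqslant c_i,\qquad \lambda_i+\sum_{m,S:\ i\leqslant m,\ i\notin S}d_{im}w(m,S)\leqslant f_i,\qquad i=1,\dots,n.$$

As in their algorithm, put $\mu=\min\{0,c_1,\dots,c_n\}$ and $\lambda_i=\min\{0,f_i\}$. Construct $G$ and $H$ for the set-up costs $f_i^+$, and let $-v_t$ be the slope of $H$ on $[D_{t-1},D_t]$. Then $v_1\geqslant\dots\geqslant v_n$ by convexity, and $v_n\geqslant\mu$ because $G_m\geqslant\mu(D_n-D_m)$ for all $m$. For $\mu\leqslant\theta<v_1$ define

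$$m(\theta)=\max\{t\mid v_t>\theta\},\qquad S(\theta)=\{i\leqslant m(\theta)\mid c_i>\theta\}.$$

Let $w(m,S)$ be the length of the set of $\theta$ with $m(\theta)=m$ and $S(\theta)=S$.

The first dual constraint holds because $i\in S(\theta)$ implies $\mu\leqslant\theta<c_i$. The sum in the second constraint equals $\sum_{t\geqslant i}d_t(v_t-c_i)^+$. Its positive terms are those with $i\leqslant t\leqslant k$ for some $k\geqslant i-1$. So it equals $H(D_{i-1})-H(D_k)-c_i(D_k-D_{i-1})$, which is at most $f_i^+=f_i-\lambda_i$ by Lemma 3.1. The objective value is

$$D_n\mu+\sum_i\lambda_i+\sum_t d_t(v_t-\mu)=G_0+\sum_i\lambda_i,$$

which is the cost of the plan in Theorem 4.1. The dual solution is therefore optimal. The pair $(m(\theta),S(\theta))$ changes only at the values $v_t$ and $c_i$, so at most $2n$ of the $w(m,S)$ are positive, and they can be listed in $O(n^2)$ time.
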